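\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\res}{res}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\unadj}{\mathrm{unadj}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ps}{\mathrm{ps}}
\newcommand{\mim}{\mathrm{mim}}
\newcommand{\sub}{\mathrm{sub}}

\title{Covariate adjustment with missing outcomes:\\ a short proof of the efficiency comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Missing outcomes separate two methods of covariate adjustment that agree asymptotically in a fully observed experiment. Zhao, Ding and Li (2024) showed that propensity score weighting never loses asymptotic precision relative to the unadjusted estimator, whereas regression adjustment can. They also showed that regression adjustment does at least as well as both when the outcome model is linear or the missingness is completely at random. This note gives a short proof of their theorem, including its explicit variances and its extension to missing covariates. One linearization covers all three estimators and shows that their influence functions are successive partial sums of a single series. The variance orderings then follow from the Pythagorean theorem, and the two special cases follow from the same inner product. A three-point example proves that regression adjustment can lose precision. It also shows that the completely-at-random case needs a restriction on the fitted missingness model, which is implicit in the original proof and is relaxed here.
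\end{abstract}

\section{Covariate adjustment with missing outcomes: a review and remaining questions}

Baseline covariates that predict the outcome can sharpen the analysis of a randomized experiment. Let $x\in\mathbb R^J$ be the covariates of a generic unit, $Z\in\{0,1\}$ its treatment, and $Y(1),Y(0)$ its potential outcomes. The outcome $Y=Y(Z)$ is recorded if $R=1$ and missing if $R=0$. The sample consists of $N$ independent copies of this unit, with $\mathbb P(Z=1)=e\in(0,1)$. The target is $\tau=\mu_1-\mu_0$, where $\mu_z=E\{Y(z)\}$.

Let $\hat p$ estimate $p=\mathbb P(R=1\mid x,Z)$, and let $\hat e$ be the fitted probability from the logistic regression of $Z$ on $(1,x)$ in the whole sample. Put
\[
\pi=\frac Ze+\frac{1-Z}{1-e},\qquad \hat\pi=\frac Z{\hat e}+\frac{1-Z}{1-\hat e}.
\]
Zhao et al.\ (2024) studied three estimators, each the coefficient of $Z$ in a weighted regression among the units with $R=1$:
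\begin{itemize}
\item $\hat\tau_\unadj$ regresses $Y$ on $(1,Z)$ with weight $1/\hat p$;
\item $\hat\tau_\reg$ regresses $Y$ on $\{1,Z,x-\bar x,Z(x-\bar x)\}$ with weight $1/\hat p$, where $\bar x$ averages over all $N$ units;
\item $\hat\tau_\ps$ regresses $Y$ on $(1,Z)$ with weight $\hat\pi/\hat p$.
\end{itemize}

When nothing is missing, the last two share an asymptotic variance that is at most that of the first (Tsiatis et al.\ 2008; Lin 2013; Shen et al.\ 2014). Theorem 1 of Zhao et al.\ (2024) describes how missing outcomes change this comparison. Its proof builds a stacked system of estimating equations for each estimator and evaluates three sandwich matrices, the largest with $6\times6$ blocks. It then compares the resulting formulas by a separate calculation for each special case. Two further stacked systems yield a variance identity in the detailed version of the theorem. The possible loss from regression adjustment is demonstrated by simulation.

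A shorter route is known for the part that concerns weighting. Estimating weights by maximum likelihood replaces an estimating function by its residual from projection on the scores. This principle goes back to Pierce (1982) and Robins et al.\ (1994); see also Henmi and Eguchi (2004), Tsiatis (2006) and Lok (2021). The version closest to the present setting is Theorem 2 of Negi (2020), which has both treatment and missingness weights and uses the orthogonality of their scores. Liu et al.\ (2026, Proposition A.1) use the same argument to establish the gain from estimating the propensity score in a trial with missing ordinal endpoints, and Wang et al.\ (2024, Appendix C.4) obtain such a gain under cluster randomization. To my knowledge, none of these works gives the comparison with regression adjustment in the theorem of Zhao et al.\ (2024).

Three questions remain. (i) Can the whole comparison be made without first computing the three variances? (ii) Do the two cases that favor regression adjustment have a common cause? (iii) Is there an exact example in which regression adjustment loses precision? This note answers each affirmatively. It borrows the projection principle, which is reproved below, and the familiar split of an influence function into a complete-data part and a missingness part (Robins et al.\ 1994; Tsiatis 2006). Its contribution is the nested representation in Proposition \ref{prop:if}, the resulting single argument for both special cases, and the examples. Section \ref{sec:y} treats missing outcomes, Section \ref{sec:xy} adds missing covariates, and Section \ref{sec:ex} gives the examples. The proofs are in the Supplementary Material and use no result of Zhao et al.\ (2024).

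\section{Efficiency comparison with missing outcomes}\label{sec:y}

\subsection{A common form of the three estimators}

Each of the three regressions separates into one fit per treatment arm. Multiplying the weights by $\pi$, which is constant within an arm, changes neither fit. Hence every estimator has the form
\begin{equation}\label{eq:common}
\hat\tau=\bar X^\top(\hat\eta_1-\hat\eta_0),
\end{equation}
where $\hat\eta_z$ is the least-squares coefficient of $Y$ on $X$ in arm $z$ with weight $\hat W$, and $\bar X$ is the whole-sample mean of $X$. Table \ref{tab} lists $X$ and $\hat W$. Write $\eta_z=\{E(XX^\top)\}^{-1}E\{XY(z)\}$ for the population coefficient and $u=Y-X^\top\eta_Z$ for the population residual.

\begin{table}[ht]
\centering
\caption{The estimators in the form \eqref{eq:common}. The coefficients of the logistic models for $R$ and $Z$ are $\beta$ and $\alpha$, with scores $S_R$ and $S_Z$ defined in \eqref{eq:scores}.}\label{tab}
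\medskip
\begin{tabular}{l|c|c|c|c}\hline
 & Regressor $X$ & Weight $\hat W$ & Estimated parameter $\theta$ & Score $S$\\\hline
$\hat\tau_\unadj$ & $1$ & $R\pi/\hat p$ & $\beta$ & $S_R$\\
$\hat\tau_\reg$ & $(1,x^\top)^\top$ & $R\pi/\hat p$ & $\beta$ & $S_R$\\
$\hat\tau_\ps$ & $1$ & $R\hat\pi/\hat p$ & $(\beta^\top,\alpha^\top)^\top$ & $(S_R^\top,S_Z^\top)^\top$\\\hline
\end{tabular}
\end{table}

\subsection{Asymptotic theory}

Assumption \ref{a:model} is the model of Zhao et al.\ (2024).

\begin{assumption}\label{a:model}
(i) $Z\indep\{Y(1),Y(0),x\}$. (ii) $R\indep\{Y(1),Y(0)\}\mid(x,Z)$. (iii) For a known vector $U=U(x,Z)$ and some $\beta^*$, $p=\{1+\exp(-U^\top\beta^*)\}^{-1}$. The estimate $\hat p$ is the maximum likelihood fit of this model.
\end{assumption}

By (i), the logistic model for $Z$ is also correct, with zero slopes. At the true parameters the two scores are
\begin{equation}\label{eq:scores}
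S_R=(R-p)U,\qquad S_Z=(Z-e)(1,x^\top)^\top.
\end{equation}
Let $W_\theta$ be the weight as a function of $\theta$, so that $\hat W=W_{\hat\theta}$. At the true value $\theta^*$ it equals $W=R\pi/p$ in every row of Table \ref{tab}. Zhao et al.\ (2024) assume the standard regularity conditions for m-estimation without listing them. The following ones are used here.

\begin{assumption}\label{a:reg}
(i) $Y(1)$, $Y(0)$, $x$ and $U$ have finite second moments, and $\Sigma=\cov(x)$ and $E(UU^\top)$ are nonsingular. (ii) For each estimator considered, with the supremum taken over some neighborhood of $\theta^*$,
\[
E\|WXu\|^2<\infty,\qquad E\Big\{\sup_\theta\|\nabla W_\theta\|\,\|X\|\,(\|X\|+|Y|)\Big\}<\infty .
\]
\end{assumption}

Part (i) is the usual condition for linear and logistic regression. Part (ii) follows from the usual requirement that the weighted estimating functions be square integrable with locally dominated derivatives (Newey and McFadden 1994, Theorem 3.4). It also follows from (i) if $x$ and $U$ are bounded.

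For a random variable $F$ and a random vector $V$, write
\[
\proj(F\mid V)=E(FV^\top)\{E(VV^\top)\}^{-1}V,\qquad \res(F\mid V)=F-\proj(F\mid V).
\]
Let $\tilde Y=Y(1)/e+Y(0)/(1-e)$, and let $\mathcal L$ be the linear span of the coordinates of $(1,x,Z,Zx)$.

\begin{theorem}[Zhao et al.\ 2024]\label{thm:main}
Under Assumptions \ref{a:model} and \ref{a:reg}, $\sqrt N(\hat\tau_\diamond-\tau)$ converges in distribution to $\mathcal N(0,v_\diamond)$ for each $\diamond\in\{\unadj,\reg,\ps\}$. Moreover:
\begin{itemize}
\item[(i)] $v_\ps=v_\unadj-e(1-e)\var\{\proj(\tilde Y\mid1,x)\}\le v_\unadj$.
\item[(ii)] Both $v_\reg>v_\unadj$ and $v_\reg<v_\unadj$ occur. The ordering $v_\reg\le v_\ps\le v_\unadj$ holds in each of the following cases:
\begin{itemize}
\item[(a)] $p$ is constant and $U=1$, or more generally $p$ is constant and the coordinates of $U$ lie in $\mathcal L$;
\item[(b)] $E\{Y(z)\mid x\}$ is linear in $(1,x)$ for $z=0,1$.
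\end{itemize}
\end{itemize}
\end{theorem}

The original statement of case (a) mentions only that $p$ is constant, and its proof then takes $U=1$. The version above includes that case. It also covers the working models with regressors $(1,x)$, $(1,x,Z)$ and $(1,x,Z,Zx)$, which are the three that Zhao et al.\ (2024) suggest. Example \ref{ex:loss} shows that the conclusion would be false for unrestricted $U$. Theorem \ref{thm:full} gives the explicit variances.

The proof of Theorem \ref{thm:main} rests on a relation among the influence functions. Put $x_c=x-E(x)$, $\gamma_z=\Sigma^{-1}\cov\{x,Y(z)\}$ and $H=Z/e-(1-Z)/(1-e)$. Split $H(Y-\mu_Z)=r+\ell$ into a residual part and a linear part,
\[
r=H(Y-\mu_Z-x_c^\top\gamma_Z),\qquad \ell=Hx_c^\top\gamma_Z .
\]
Setting $Z=1$ and $Z=0$ in turn verifies that
\begin{equation}\label{eq:split}
\ell=t+d,\qquad\text{where}\quad t=x_c^\top(\gamma_1-\gamma_0),\quad d=(Z-e)\,x_c^\top\Big(\frac{\gamma_1}{e}+\frac{\gamma_0}{1-e}\Big).
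\end{equation}
Here $t$ reflects effect heterogeneity and $d$ reflects chance imbalance between the arms. For a function $f$ of the complete data $D=\{x,Z,Y(1),Y(0)\}$, define the linear map
\[
Mf=\res\{(R/p-1)f\mid S_R\}.
\]
This is the noise that missingness adds to $f$ after reweighting by $1/\hat p$. Let $\PN$ denote the sample average, and let $\doteq$ denote equality up to $o_{\mathbb P}(N^{-1/2})$.

\begin{proposition}\label{prop:if}
Under Assumptions \ref{a:model} and \ref{a:reg}, $\hat\tau_\diamond-\tau\doteq\PN\varphi_\diamond$, where
\[
\varphi_\reg=r+t+Mr,\qquad \varphi_\ps=\varphi_\reg+M\ell,\qquad \varphi_\unadj=\varphi_\ps+d .
\]
Both $\varphi_\reg$ and $\varphi_\ps$ are uncorrelated with $d$.
\end{proposition}

Proposition \ref{prop:if} explains both parts of the theorem. Propensity score weighting removes $d$, which is always uncorrelated with what remains. Regression adjustment also removes $M\ell$. That term is uncorrelated with what remains in cases (a) and (b), but in general it may have been canceling part of $Mr$.

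\section{Efficiency comparison with missing outcomes and covariates}\label{sec:xy}

Suppose that a further covariate vector $w$ is only partly recorded, with observation indicators $R^w$. Let $w^0$ be $w$ with zeros in the missing positions. The missingness indicator method adjusts for $x^\mim=(x,w^0,R^w)$ (Zhao and Ding 2024). For a subvector $x^\sub$ of $x^\mim$, let $\hat\tau_\ps(x^\sub)$ use $x^\sub$ to fit $\hat e$, with $\hat p$ unchanged. Theorem \ref{thm:mim} is the second theorem of Zhao et al.\ (2024).

\begin{theorem}\label{thm:mim}
Suppose that $Z\indep\{Y(1),Y(0),x,w,R^w\}$ and that Assumptions \ref{a:model}(ii), \ref{a:model}(iii) and \ref{a:reg} hold for the covariate vector $x^\mim$. Then (i) the conclusions of Theorem \ref{thm:main} hold for the estimators based on $x^\mim$, and (ii) no $\hat\tau_\ps(x^\sub)$ has a smaller asymptotic variance than $\hat\tau_\ps(x^\mim)$.
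\end{theorem}

\section{Two exact examples}\label{sec:ex}

In both examples $e=1/2$, $x$ is uniform on $\{-1,0,1\}$, and $U=(1,a)^\top$ with $a=1(x=1)$. The parameter $\beta^*$ is arbitrary, and $p_0$ denotes the value of $p$ when $a=0$. All variables are bounded, and Assumption \ref{a:reg} holds.

\begin{example}[Regression adjustment loses precision]\label{ex:loss}
If $Y(1)=a$ and $Y(0)=-a$, then
\[
v_\unadj=v_\ps=\frac89,\qquad v_\reg=\frac89+\frac{1-p_0}{6p_0}.
\]
\end{example}

\begin{example}[Regression adjustment gains precision]\label{ex:gain}
If $Y(1)=Y(0)=x$, then $v_\reg\le v_\ps=v_\unadj-8/3$.
\end{example}

In Example \ref{ex:loss}, the ratio $v_\reg/v_\unadj$ is unbounded as $p_0\to0$. At $\beta^*=0$ the outcomes are missing completely at random, and yet $v_\reg=19/18>8/9$. Case (a) does not apply because $a\notin\mathcal L$.

\section{Further discussion on the role of the working models}\label{sec:disc}

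Zhao et al.\ (2024) also proposed fitting the interacted regression with weight $\hat\pi/\hat p$. Under Assumptions \ref{a:model} and \ref{a:reg}, this estimator has influence function $\varphi_\reg$; see Section \ref{sec:rest}. By Example \ref{ex:loss}, it therefore does not inherit the efficiency guarantee of propensity score weighting.

They further conjectured that the logistic form of the missingness model is inessential. Consider any correct model $p_\beta(x,Z)\in(0,1)$ that is continuously differentiable in $\beta$. Its score is again $(R-p)U$, with $U=\nabla_\beta\operatorname{logit}p_\beta$ evaluated at $\beta^*$. If Assumption \ref{a:reg} holds and the maximum likelihood estimate has the usual expansion \eqref{eq:mle}, the proof below applies without change to this $U$. Negi (2020) already allows such general models in the projection formula.

\section*{References}
\begingroup\small
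\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Henmi, M. and S. Eguchi (2004). A paradox concerning nuisance parameters and projected estimating functions. \emph{Biometrika} 91, 929--941.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7, 295--318.

Liu, Y., H. Barnhart, S. O'Brien, Y. Lokhnygina, and R. A. Matsouaka (2026). Estimation and inference for win measures with multiple ordinal endpoints subject to missingness. arXiv:2605.27085.

Lok, J. J. (2021). How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690.

Negi, A. (2020). Doubly weighted M-estimation for nonrandom assignment and missing outcomes. arXiv:2011.11485.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.

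Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Annals of Statistics} 10, 475--478.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

Shen, C., X. Li, and L. Li (2014). Inverse probability weighting for covariate adjustment in randomized studies. \emph{Statistics in Medicine} 33, 555--568.

Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

Tsiatis, A. A., M. Davidian, M. Zhang, and X. Lu (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: A principled yet flexible approach. \emph{Statistics in Medicine} 27, 4658--4677.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

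Wang, B., F. Li, and R. Wang (2024). Handling incomplete outcomes and covariates in cluster-randomized trials: Doubly-robust estimation, efficiency considerations, and sensitivity analysis. arXiv:2401.11278.

Zhao, A. and P. Ding (2024). To adjust or not to adjust? Estimating the average treatment effect in randomized experiments with missing covariates. \emph{Journal of the American Statistical Association} 119, 450--460.

Zhao, A., P. Ding, and F. Li (2024). Covariate adjustment in randomized experiments with missing outcomes and covariates. \emph{Biometrika} 111, 1413--1420. Statements and proofs are cited from arXiv:2311.10877.

\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\thelemma}{S\arabic{lemma}}

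\begin{center}\Large\bf Supplementary Material\end{center}

Section \ref{sec:add} records the explicit variances, which the proof of Theorem \ref{thm:main} does not need. Sections \ref{sec:lem} and \ref{sec:proof} contain that proof in full. Section \ref{sec:rest} proves the remaining statements. Throughout, $F\perp G$ means $E(FG)=0$, coordinate by coordinate for vectors.

Besides the law of large numbers, the central limit theorem and Slutsky's lemma, two textbook facts are used.
\begin{itemize}
\item[(F1)] Consider a correctly specified logistic regression whose regressor has a finite, nonsingular second-moment matrix, and let $S$ be its score at the true value $\theta^*$. The maximum likelihood estimate exists with probability tending to one and satisfies
\begin{equation}\label{eq:mle}
\hat\theta-\theta^*\doteq\{E(SS^\top)\}^{-1}\PN S
\end{equation}
(Newey and McFadden 1994, Theorem 2.7; van der Vaart 1998, Theorem 5.39).
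\item[(F2)] If $h_\theta$ is continuous in $\theta$ and dominated near $\theta^*$ by an integrable variable, and $\tilde\theta\to\theta^*$ in probability, then $\PN h_{\tilde\theta}\to E(h_{\theta^*})$ in probability (Newey and McFadden 1994, Lemma 4.3).
\end{itemize}

\section{Additional results}\label{sec:add}

For a function $f$ of $D$, put $c_f=E\{(1-p)fU\}$ and
\[
Q(f)=E(f^2/p)-c_f^\top\big[E\{p(1-p)UU^\top\}\big]^{-1}c_f .
\]
Randomization gives
\[
\sigma^2:=E\{(r+\ell)^2\}=\frac{\var\{Y(1)\}}e+\frac{\var\{Y(0)\}}{1-e},\qquad
\kappa:=E(\ell^2)=\frac{\gamma_1^\top\Sigma\gamma_1}e+\frac{\gamma_0^\top\Sigma\gamma_0}{1-e}.
\]

\begin{theorem}\label{thm:full}
Under Assumptions \ref{a:model} and \ref{a:reg},
\[
v_\unadj=Q(r+\ell),\qquad v_\reg=Q(r)+(\gamma_1-\gamma_0)^\top\Sigma(\gamma_1-\gamma_0).
\]
\begin{itemize}
\item[(i)] If instead nothing is missing, so that $R=p=\hat p=1$, then $v_\unadj=\sigma^2$ and $v_\reg=v_\ps=\sigma^2-e(1-e)\var\{\proj(\tilde Y\mid1,x)\}$.
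\item[(ii)] If $p$ is constant and $U=1$, then $v_\unadj=\sigma^2/p$, $Q(r)=(\sigma^2-\kappa)/p$ and $v_\ps-v_\reg=(1/p-1)\kappa$.
\item[(iii)] In cases (a) and (b) of Theorem \ref{thm:main}, $v_\unadj-v_\reg$ is the asymptotic variance of $\sqrt N(\hat\tau_\unadj-\hat\tau_\reg)$, and
\[
v_\ps-v_\reg=\min_b E\{p(1-p)(\ell/p-U^\top b)^2\}.
\]
\end{itemize}
\end{theorem}

Together with Theorem \ref{thm:main}, this contains Theorem S1 of Zhao et al.\ (2024). In their notation, $f=r+\ell$ gives $E(f^2/p)=b_{11}/e^2+b_{22}/(1-e)^2$ and $c_f^\top=b_{13}/e-b_{23}/(1-e)$, while $f=r$ gives the primed quantities. The minimum in (iii) is their $E(\Gamma^\top\Gamma)$.

\section{Lemmas}\label{sec:lem}

Fix any row of Table \ref{tab}. Assumption \ref{a:model} gives $E(R\mid D)=p$, so $S_R\perp S_Z$. The expansions (F1) for $\hat\beta$ and $\hat\alpha$ therefore stack, and \eqref{eq:mle} holds in every row. Lemma \ref{lem:weight} is the classical projection principle.

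\begin{lemma}\label{lem:weight}
If $E\sup_\theta\|f\nabla W_\theta\|<\infty$ over a neighborhood of $\theta^*$, then $\PN\hat Wf=\PN Wf+O_{\mathbb P}(N^{-1/2})$. If also $Wf$ is square integrable, then $\PN\hat Wf\doteq\PN\res(Wf\mid S)$.
\end{lemma}

\begin{proof}
When $R=1$, $1/W_\theta$ is the model probability of the realized $(Z,R)$ given $x$. When $R=0$, $W_\theta=0$. In both cases $\nabla W_{\theta^*}=-WS$. The mean value theorem, (F2) and \eqref{eq:mle} give
\[
\PN(\hat W-W)f=-\{E(WfS^\top)+o_{\mathbb P}(1)\}(\hat\theta-\theta^*)\doteq-E(WfS^\top)\{E(SS^\top)\}^{-1}\PN S .
\]
Both claims follow, the first because $\PN S=O_{\mathbb P}(N^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:lin}
The estimator \eqref{eq:common} satisfies $\hat\tau-\tau\doteq\PN\varphi$, where
\[
\varphi=\{X-E(X)\}^\top(\eta_1-\eta_0)+\res(RHu/p\mid S).
\]
\end{lemma}

\begin{proof}
Let $I_z=1(Z=z)$. Assumption \ref{a:model} gives $E\{WI_z\mid x,Y(1),Y(0)\}=1$, so $E(WI_zXX^\top)=E(XX^\top)$ and $E(WI_zXu)=E[X\{Y(z)-X^\top\eta_z\}]=0$. By Assumption \ref{a:reg} and Lemma \ref{lem:weight},
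\[
\PN\hat WI_zXX^\top=E(XX^\top)+o_{\mathbb P}(1),\qquad \PN\hat WI_zXu=O_{\mathbb P}(N^{-1/2}).
\]
Since $E(X)^\top$ is the first row of $E(XX^\top)$, we have $E(X)^\top\{E(XX^\top)\}^{-1}=(1,0,\ldots,0)$. The normal equations thus give
\[
\bar X^\top(\hat\eta_z-\eta_z)=\bar X^\top(\PN\hat WI_zXX^\top)^{-1}\,\PN\hat WI_zXu\doteq\PN\hat WI_zu\doteq\PN\res(WI_zu\mid S).
\]
Subtract the case $z=0$ from the case $z=1$, and use $W(I_1-I_0)=RH/p$ and $\tau=E(X)^\top(\eta_1-\eta_0)$.
\end{proof}

\section{Proofs of Proposition \ref{prop:if} and Theorem \ref{thm:main}}\label{sec:proof}

By Assumption \ref{a:reg}, $Rr/p$ and $R(r+\ell)/p$ are square integrable, so $Mr$ and $M\ell$ are well defined. The argument uses two orthogonality relations.
\begin{itemize}
\item[(O1)] $S_R$ and $Mf$ are orthogonal to every square-integrable function of $D$, because they have mean zero given $D$. In particular, $\res(Rf/p\mid S_R)=f+Mf$.
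\item[(O2)] $r\perp\mathcal L$, because within each arm $r$ is a constant multiple of the residual of $Y(z)$ on $(1,x)$, and $Z$ is independent of $\{Y(z),x\}$.
\end{itemize}
Note that $\ell$, $t$ and the coordinates of $S_Z$ lie in $\mathcal L$.

\subsection{Proof of Proposition \ref{prop:if}}

In Lemma \ref{lem:lin}, $Hu=r$ if $X=(1,x^\top)^\top$, and $Hu=r+\ell$ if $X=1$. By (O1) and \eqref{eq:split},
\[
\varphi_\reg=t+r+Mr,\qquad \varphi_\unadj=r+\ell+Mr+M\ell=\varphi_\reg+M\ell+d .
\]
Since $S_R\perp S_Z$, the same lemma gives $\varphi_\ps=\res(\varphi_\unadj\mid S_Z)$. Now $S_Z$ is orthogonal to $Mr$ and $M\ell$ by (O1), to $r$ by (O2), and to $t$ because $E(S_Z\mid x)=0$. The remaining term $d$ is a linear combination of the coordinates of $S_Z$. Hence $\varphi_\ps=\varphi_\reg+M\ell$, and $d$ is orthogonal to $\varphi_\reg$ and $\varphi_\ps$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

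\emph{Normality and part (i).} Each $\varphi_\diamond$ is square integrable with mean zero, so the central limit theorem applies with $v_\diamond=E(\varphi_\diamond^2)$. The slope of $\tilde Y$ on $x$ is $\gamma_1/e+\gamma_0/(1-e)$. Since $d\perp\varphi_\ps$,
\[
v_\unadj-v_\ps=E(d^2)=e(1-e)\var\{\proj(\tilde Y\mid1,x)\}.
\]

\medskip\noindent
\emph{Cases (a) and (b).} By the definition of $M$, $M\ell=(R-p)k$, where $k=\ell/p-U^\top b$ for a constant vector $b$. Use (O1) and $M\ell\perp S_R$, and then $E\{(R-p)^2\mid D\}=p(1-p)$, to get
\begin{equation}\label{eq:cross}
E(\varphi_\reg\,M\ell)=E\{(R/p-1)\,r\,M\ell\}=E\{r\,(1-p)k\}.
\end{equation}
In case (a), $(1-p)k\in\mathcal L$, so \eqref{eq:cross} vanishes by (O2). In case (b), $E(r\mid x,Z)=0$ and $(1-p)k$ is a function of $(x,Z)$, so it vanishes again. In either case,
\begin{equation}\label{eq:gap}
v_\ps=v_\reg+E\{(M\ell)^2\}\ge v_\reg .
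\end{equation}

\medskip\noindent
\emph{Both strict inequalities occur.} It suffices to verify the two examples. In Example \ref{ex:gain}, case (b) applies and $\tilde Y=4x$, so $v_\reg\le v_\ps=v_\unadj-8/3$.

In Example \ref{ex:loss}, $\gamma_1=-\gamma_0=1/2$, so $d=0$, $\ell=x$ and $r+\ell=2(a-1/3)$. The span of $U$ consists of all functions of $a$, and $p$ is one of them. It follows that $Mf=(R/p-1)\{f-E(f\mid a)\}$, and in particular $M(r+\ell)=0$. Proposition \ref{prop:if} becomes
\[
\varphi_\unadj=\varphi_\ps=2(a-1/3),\qquad \varphi_\reg=2(a-1/3)-M\ell .
\]
Thus $v_\unadj=v_\ps=8/9$, and (O1) gives
\[
v_\reg-v_\unadj=E\{(M\ell)^2\}=E\{(1/p-1)\var(x\mid a)\}=\frac23\cdot\frac{1-p_0}{p_0}\cdot\frac14>0 .
\]
This completes the proof. \qed

\section{Proofs of the remaining results}\label{sec:rest}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Conditioning on $D$ gives $E\{(Rf/p)^2\}=E(f^2/p)$, $E(S_RRf/p)=c_f$ and $E(S_RS_R^\top)=E\{p(1-p)UU^\top\}$. So $Q(f)$ is the second moment of $\res(Rf/p\mid S_R)=f+Mf$. The two general formulas follow because $t\perp r+Mr$.

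For (i), there is no $\beta$ to estimate, and Sections \ref{sec:lem} and \ref{sec:proof} apply with $S_R$ omitted and $M=0$.

For (iii), $\varphi_\unadj-\varphi_\reg=M\ell+d$ is orthogonal to $\varphi_\reg$, which proves the first claim. The second is \eqref{eq:gap}, since $E\{(M\ell)^2\}=\min_bE\{(R-p)^2(\ell/p-U^\top b)^2\}$.

For (ii), $r$ and $\ell$ have mean zero, so $c_r=c_\ell=0$ and the minimum in (iii) is attained at $b=0$. Finally, $E(r^2)=\sigma^2-\kappa$ by (O2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mim}]
The vector $x^\mim$ is a fully observed function of $(x,w,R^w)$, so it satisfies Assumption \ref{a:model}(i), and Theorem \ref{thm:main} applies. The examples carry over on appending a bounded, nondegenerate $(w,R^w)$ independent of everything else, because the new coordinates have zero slopes. This proves (i).

For (ii), let $S_Z^\sub$ be the subvector of $S_Z$ that corresponds to $(1,x^\sub)$. The smaller logistic model for $Z$ is still correct, so Lemma \ref{lem:lin} gives $\hat\tau_\ps(x^\sub)$ the influence function $\res(\varphi_\unadj\mid S_Z^\sub)$. Its second moment is at least that of $\res(\varphi_\unadj\mid S_Z)$.
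\end{proof}

\begin{proof}[Proof of the equivalence in Section \ref{sec:disc}]
The proof of Lemma \ref{lem:lin} also covers $X=(1,x^\top)^\top$ with $\hat W=R\hat\pi/\hat p$. The influence function is then $t+\res(r+Mr\mid S_Z)$, which equals $\varphi_\reg$ by (O1) and (O2).
\end{proof}

\end{document}
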